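\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TF}{\mathbf{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\mIn}{m^{\mathrm{in}}}
\newcommand{\mOut}{m^{\mathrm{out}}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
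\allowdisplaybreaks

\begin{document}

\title{The exact dual of BIBO stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a system node on arbitrary Banach spaces has an $L^\infty$-BIBO stable dual if and only if it is $L^1$-to-$L^1$ (LILO) stable and maps uniformly bounded inputs to locally uniformly integrable outputs. The same holds with the two systems exchanged. The integrability condition is redundant for all systems with input space $U$ precisely if $U$ has no complemented copy of $\ell^1$. For infinite-dimensional $U$ and $p<\infty$, LILO stability always yields $L^p$-to-$L^p$ stability of the dual precisely if $p$ exceeds the cotype index of $U^*$.
\end{abstract}

\maketitle

\section{Introduction}
Bounded-input-bounded-output (BIBO) stability of an infinite-dimensional linear system can be understood in more than one way. One may ask for a supremum norm estimate for smooth inputs only ($C^\infty$-BIBO stability), or for all essentially bounded inputs ($L^\infty$-BIBO stability). In the second case the output is a priori a distribution, and it is part of the requirement that it be a function. The two notions agree if the input space $U$ and the output space $Y$ are finite-dimensional \cite{SWZ}.

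For general $U$ and $Y$, Schwenninger and Wierzba \cite{SW} related BIBO stability to $L^1$-to-$L^1$ (LILO) stability of the dual system. Their main results \cite[Thms.~6.3 and 6.4]{SW} are three implications between a system node $\Sigma$ and its dual $\Sigma^d$. If $\Sigma$ is LILO stable, then $\Sigma^d$ is $C^\infty$-BIBO stable; under a Radon--Nikod\'ym assumption it is even $L^\infty$-BIBO stable; and if $\Sigma$ is $L^\infty$-BIBO stable, then $\Sigma^d$ is LILO stable. More recently, Arora and Wierzba \cite{AW} showed that $C^\infty$-BIBO stability is strictly weaker than $L^\infty$-BIBO stability. They also proved that the only obstruction is the existence of outputs that are not locally integrable, and that it does not occur if $Y$ is reflexive \cite[Ex.~2.4, Cor.~2.7, Thm.~2.8]{AW}.

To see what is left to be decided, consider the matrix system
\begin{equation}\label{eq:formal}
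\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t).
\end{equation}
It is LILO stable exactly if $Ce^{A\cdot}B$ is integrable, and by Young's inequality the system and its dual are then $L^p$-to-$L^p$ stable for \emph{every} $p\in[1,\infty]$. This persists as long as $U$ and $Y$ are finite-dimensional \cite[Sec.~4]{SW}. For general spaces, two questions arise. Which property of $\Sigma$ is equivalent to $L^\infty$-BIBO stability of $\Sigma^d$? And for which $p$ does LILO stability of $\Sigma$ alone force $L^p$-to-$L^p$ stability of $\Sigma^d$?

Theorem~\ref{thm:duality} answers the first question with no assumption on the spaces: the property is LILO stability together with local uniform integrability of the outputs of uniformly bounded inputs. Theorem~\ref{thm:LILO} answers the second. For a given infinite-dimensional $U$, the implication holds for all systems if and only if
\begin{itemize}
\item $p=\infty$ and $U$ has no complemented copy of $\ell^1$, or
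\item $p<\infty$ and $U^*$ has cotype $q$ for some $q<p$.
\end{itemize}
For $p\ne2$ the criterion is the same for each fixed output space $Y\neq\{0\}$. For instance, if $U=C[0,1]$, then the dual of a LILO stable system is $L^p$-to-$L^p$ stable for all $2<p\le\infty$, although neither $U$ nor $U^*$ has the Radon--Nikod\'ym property. Theorem~\ref{thm:BIBO} is the counterpart starting from $C^\infty$-BIBO stability. It shows in particular that reflexivity in \cite[Thm.~2.8]{AW} can be replaced by the absence of $c_0$ from $Y$, and by nothing weaker.

Uniform integrability and complemented copies of $\ell^1$ have been used for the related question of Orlicz admissibility by Preu\ss ler and Schwenninger \cite[Prop.~2.2, Thm.~3.4]{PS}, and uniform integrability again in \cite{APS}. Those arguments work with the state at a fixed time, whereas the outputs considered here exist only almost everywhere. Our tools are a Baire category argument of the kind used by Bellow and Jones \cite{BJ}, Pisier's factorisation argument \cite{Pisier}, and Rudin--Shapiro kernels as employed by Cowling and Fournier \cite{CF}. Self-improvement of scalar multipliers, and its failure at the endpoint, go back to Doss \cite{Doss} and Zafran \cite{Zafran}.

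\subsection{Notation}
Banach spaces are complex, and the pairing of $Z$ with its dual $Z^*$ is bilinear. We say that $Z$ \emph{contains} $c_0$ if it has a subspace isomorphic to $c_0$. Functions on subsets of $\R$ are extended by zero, $\|\cdot\|_p$ is the norm of the Bochner space $L^p$ or of $\ell^p$, and $p'$ is the conjugate exponent. The Lebesgue measure of $E$ is $|E|$. For open $O\subset\R$ we put $\D(O;Z)=C_c^\infty(O;Z)$, and $\D(Z)=\D((0,\infty);Z)$.

Let $(\varepsilon_i)$ be independent random signs. A space $Z$ has \emph{cotype} $q\in[2,\infty)$ if $(\sum\|z_i\|^q)^{1/q}\le c\,(\E\|\sum\varepsilon_iz_i\|^2)^{1/2}$ for some $c$ and all finite families $(z_i)$. It has \emph{type} $2$ if the reverse inequality holds with $q=2$. The \emph{cotype index} $q(Z)\in[2,\infty]$ is the infimum of the cotypes of $Z$, with $\inf\emptyset=\infty$. We define
\[
I(Z)=\begin{cases}
[1,\infty] & \text{if $\dim Z<\infty$},\\
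(q(Z),\infty)\cup\{\infty\} & \text{if $\dim Z=\infty$ and $Z$ does not contain $c_0$},\\
\emptyset & \text{if $Z$ contains $c_0$}.
\end{cases}
\]
In the last case $q(Z)=\infty$.

\section{System nodes and input-output stability}
We interpret \eqref{eq:formal} in the framework of \cite{Staffans}, in the form used in \cite[Sec.~2]{SW}. A \emph{system node} $\Sigma=\Sigma(A,B,C,\TF)$ on Banach spaces $(U,X,Y)$ consists of the generator $A$ of a $C_0$-semigroup $\T$ on $X$, operators $B\in\LL(U,X_{-1})$ and $C\in\LL(X_1,Y)$, and an analytic $\LL(U,Y)$-valued function $\TF$ on the half-plane to the right of the growth bound of $\T$, such that
\begin{equation}\label{eq:transfer}
\TF(s)-\TF(\beta)=C\big[(s-A)^{-1}-(\beta-A)^{-1}\big]B
\end{equation}
there. Here $X_1$ is the domain of $A$ with the graph norm and $X_{-1}$ is the extrapolation space. We keep the symbols $A$ and $\T$ for the extensions to $X_{-1}$.

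The initial state is always zero. Write $Jf(t)=\int_0^tf(s)\dd s$ and fix $\beta$ in the above half-plane. An input $u\in L^1_\loc([0,\infty);U)$ has the state $x(t)=\int_0^t\T(t-s)Bu(s)\dd s$ and the \emph{generalised output}
\begin{equation}\label{eq:output}
\F u=\Big(C\big[J^2x-(\beta-A)^{-1}BJ^2u\big]+\TF(\beta)J^2u\Big)'',
\end{equation}
a $Y$-valued distribution on $(0,\infty)$. For $u\in\D(U)$ this is the output of the classical solution. The next lemma contains all that we need to know about $\F$.

\begin{lemma}\label{lem:kernel}
There is a strongly continuous, exponentially bounded function $k\colon[0,\infty)\to\LL(U,Y)$ with Laplace transform $s^{-2}\TF(s)$ such that $\F u=(k*u)''$ for all $u\in L^1_\loc([0,\infty);U)$.
\end{lemma}
\begin{proof}
Put $R=(\beta-A)^{-1}$, $B_0=RB\in\LL(U,X)$, $C_0=CR\in\LL(X,Y)$ and $z=Rx=\T(\cdot)B_0*u$. Applying $R$ to $x=AJx+BJu$ gives $Jx=(\beta J-1)z+B_0Ju$. Since $Jz=RJx$, it follows that
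\[
J^2x-B_0J^2u=(\beta J-1)Jz=R\big[(\beta J-1)^2z+B_0(\beta J-1)Ju\big].
\]
So the function being differentiated in \eqref{eq:output} is $k*u$, where
\[
k(t)=\big((\beta J-1)^2C_0\T(\cdot)B_0\big)(t)+(\beta t-1)C_0B_0+t\,\TF(\beta).
\]
For large $\operatorname{Re}s$ we get $s^2\hat k(s)=(\beta-s)^2C_0(s-A)^{-1}B_0+(\beta-s)C_0B_0+\TF(\beta)$. This equals $\TF(s)$ by \eqref{eq:transfer} and the resolvent identity.
\end{proof}

Thus $\F$ is causal and depends only on $\TF$. If $u_n\to u$ in $L^1((0,\tau);U)$, then $\F u_n\to\F u$ as distributions on $(0,\tau)$; see also \cite[Lem.~2.6]{AW}. For $u\in\D(U)$, the output $\F u=k*u''$ is smooth and exponentially bounded, with Laplace transform $\TF\hat u$.

\begin{definition}\label{def:stable}
Let $1\le p\le\infty$. A system node $\Sigma$ is \emph{$L^p$-stable} if there is $c\ge0$ such that for all $u\in L^p_\loc([0,\infty);U)$ the output $\F u$ is a function in $L^p_\loc([0,\infty);Y)$ and
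\begin{equation}\label{eq:stable}
\|\F u\|_{L^p(0,\tau)}\le c\,\|u\|_{L^p(0,\tau)}\qquad(\tau>0).
\end{equation}
The \emph{$L^p$-gain} of $\Sigma$ is $\gamma_p(\Sigma)=\sup\{\|\F u\|_p:u\in\D(U),\ \|u\|_p\le1\}\in[0,\infty]$.
\end{definition}

In the terminology of \cite{SW}, $L^\infty$-stability is \emph{$L^\infty$-BIBO stability}. Restricting it to continuous inputs or to $\D(U)$ gives \emph{$C$-BIBO} and \emph{$C^\infty$-BIBO stability}. Cutting inputs off shortly after time $\tau$ shows that \eqref{eq:stable} holds on $\D(U)$ if and only if $\gamma_p(\Sigma)\le c$. In particular, $C^\infty$-BIBO stability means $\gamma_\infty(\Sigma)<\infty$.

For $p<\infty$, a finite gain already implies $L^p$-stability. Indeed, if $u_n\in\D((0,\tau);U)$ converge to $u$ in $L^p((0,\tau);U)$, then $(\F u_n)$ is Cauchy in $L^p$ and its limit represents $\F u$ on $(0,\tau)$. For $p=1$ this is \cite[Prop.~5.1]{SW}, and we simply speak of \emph{LILO stability}.

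\begin{definition}
A \emph{transpose} of $\Sigma$ is a system node $\Sigma^d$ with input space $Y^*$ and output space $U^*$ whose transfer function equals $\TF(s)^*$ for large $\operatorname{Re}s$. Its input-output map is denoted by $\F^d$.
\end{definition}

If $A^*$ generates a $C_0$-semigroup, for example if $X$ is a Hilbert space, then the \emph{dual node} $\Sigma(A^*,C^*,B^*,\TF(\cdot)^*)$ is a transpose. (The complex conjugates in \cite{SW} belong to the sesquilinear convention, which changes none of the norms.) Our results hold for any transpose.

\begin{remark}\label{rem:embed}
Let $P\in\LL(\tilde U,U)$ be surjective and let $\iota\in\LL(Y,\tilde Y)$ be an isomorphic embedding. Then $\Sigma(A,BP,\iota C,\iota\TF P)$ has the input-output map $\iota\F P$, so finite gains stay finite. If $\iota\F u$ is a locally integrable function, then mollification shows that its values lie in $\iota Y$ almost everywhere, so that $\F u$ is locally integrable as well. Hence, if some constant input has an output under $\F$ that is not locally integrable, the same is true for $\iota\F P$.
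\end{remark}

\section{Gains under duality}
For open sets $O_1,O_2\subset(0,\tau)$ and $p_1,p_2\in[1,\infty]$ consider the local gain
\[
\Gamma_\Sigma(O_1,p_1;O_2,p_2)=\sup\big\{\|\F u\|_{L^{p_2}(O_2)}:u\in\D(O_1;U),\ \|u\|_{p_1}\le1\big\}.
\]
These quantities involve only smooth inputs, and duality preserves them exactly.

\begin{proposition}\label{prop:gains}
If $\Sigma^d$ is a transpose of $\Sigma$, then
\[
\Gamma_\Sigma(O_1,p_1;O_2,p_2)=\Gamma_{\Sigma^d}(\tau-O_2,p_2';\tau-O_1,p_1').
\]
In particular, $\gamma_p(\Sigma)=\gamma_{p'}(\Sigma^d)$ for all $p\in[1,\infty]$.
\end{proposition}
\begin{proof}
For $u\in\D(U)$ and $v\in\D(Y^*)$ we have, as in \cite[Lem.~6.1]{SW},
\begin{equation}\label{eq:pairing}
\int_0^\tau\pair{\F u(t)}{v(\tau-t)}\dd t=\int_0^\tau\pair{u(\tau-t)}{\F^dv(t)}\dd t.
\end{equation}
Indeed, both sides are continuous, exponentially bounded functions of $\tau$ with Laplace transform $\pair{\TF(s)\hat u(s)}{\hat v(s)}$. Since $Z$ and $Z^*$ norm each other, the $L^p(O)$-norm of a continuous function on $[0,\tau]$ with values in one of them is obtained by testing against those $C_c^\infty(O)$-functions with values in the other that have $L^{p'}$-norm at most one. Now take the supremum of the modulus of \eqref{eq:pairing} over $u\in\D(O_1;U)$ and $v\in\D(\tau-O_2;Y^*)$ with $\|u\|_{p_1}\le1$ and $\|v\|_{p_2'}\le1$. For the last claim let $O_1=O_2=(0,\tau)$ and $\tau\to\infty$.
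\end{proof}

The passage to non-smooth inputs can fail, even for a Hilbert state space. The following system is a $c_0$-valued variant of \cite[Ex.~2.4]{AW}.

\begin{example}\label{ex:dyadic}
Let $([a_n,b_n])_{n\ge1}$ enumerate the dyadic subintervals of $[0,1]$. On $X=L^2(0,1)$ let $Ax=-x'$ with domain $\{x\in H^1(0,1):x(0)=0\}$, which generates the nilpotent right shift. Let $U=\CC$ and $B=-A\one\in X_{-1}$, so that $(s-A)^{-1}B$ is the function $\xi\mapsto e^{-s\xi}$. As $|x(a_n)-x(b_n)|\le(b_n-a_n)^{1/2}\|x'\|_2$, the formula $Cx=(x(a_n)-x(b_n))_n$ defines a bounded operator from $H^1(0,1)$ to $c_0$. With $\TF(s)=(e^{-sa_n}-e^{-sb_n})_n$ we obtain a system node $\Sigma_0$ on $(\CC,X,c_0)$. By Lemma~\ref{lem:kernel}, the $n$-th coordinate of $\F u$ is
\[
u(\cdot-a_n)-u(\cdot-b_n),
\]
so $\gamma_\infty(\Sigma_0)\le2$. If the output of the constant input $1$ were locally integrable, it would equal $(\one_{(a_n,b_n)}(t))_n$ for almost every $t$. But this sequence has infinitely many entries $1$ for each non-dyadic $t\in(0,1)$, so it is not in $c_0$.

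The dual node $\Sigma_1$ of $\Sigma_0$ has input space $\ell^1$ and output space $\CC$, and is LILO stable by Proposition~\ref{prop:gains}. The transfer function of the dual of $\Sigma_1$ is $\TF$ followed by the inclusion $c_0\subset\ell^\infty$. By Remark~\ref{rem:embed}, the dual of $\Sigma_1$ is not $C$-BIBO stable, let alone $L^\infty$-BIBO stable.
\end{example}

\begin{remark}
The space $\ell^1$ has the Radon--Nikod\'ym property. Hence the assumption on $U$ in the second part of \cite[Thm.~6.3]{SW} has to be read as an assumption on $U^*$. This is also what the identity $L^1((0,\tau);U)^*=L^\infty((0,\tau);U^*)$ in its proof requires.
\end{remark}

\section{Uniformly integrable LILO stability}
By Example~\ref{ex:dyadic}, the dual notion to $L^\infty$-BIBO stability must be strictly stronger than LILO stability. We propose the following one.

\begin{definition}
A system node is \emph{UI-LILO stable} if it is LILO stable and, for each $\tau>0$,
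\[
\lim_{\delta\to0}\ \sup\Big\{\int_E\|\F u(t)\|\dd t:\|u\|_\infty\le1,\ E\subset(0,\tau)\text{ measurable},\ |E|<\delta\Big\}=0.
\]
\end{definition}

To compare this with BIBO stability, we introduce the two moduli
\[
\mOut_\Sigma(\tau,\delta)=\sup_O\Gamma_\Sigma((0,\tau),\infty;O,1),\qquad
\mIn_\Sigma(\tau,\delta)=\sup_O\Gamma_\Sigma(O,\infty;(0,\tau),1),
\]
where $O$ runs through the open subsets of $(0,\tau)$ with $|O|<\delta$. Every function in the unit ball of $L^\infty((0,\tau);U)$ is an $L^1$-limit of functions from $\D((0,\tau);U)$ in that ball. Together with the outer regularity of Lebesgue measure this gives
\begin{equation}\label{eq:UI}
\Sigma\text{ is UI-LILO stable}\iff\gamma_1(\Sigma)<\infty\text{ and }\lim_{\delta\to0}\mOut_\Sigma(\tau,\delta)=0\text{ for all }\tau.
\end{equation}
The other modulus characterises $L^\infty$-BIBO stability in terms of classical solutions alone.

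\begin{theorem}\label{thm:principle}
A system node $\Sigma$ is $L^\infty$-BIBO stable if and only if $\gamma_\infty(\Sigma)<\infty$ and $\lim_{\delta\to0}\mIn_\Sigma(\tau,\delta)=0$ for all $\tau>0$. In this case \eqref{eq:stable} holds with $p=\infty$ and $c=\gamma_\infty(\Sigma)$.
\end{theorem}
\begin{proof}
Fix $\tau>0$, and let $M$ be the closed unit ball of $L^\infty((0,\tau);U)$ with the $L^1$-metric. This is a complete metric space.

Assume first that the two conditions hold. Given $u\in M$, choose $u_n\in M\cap\D((0,\tau);U)$ converging to $u$. Let $\varepsilon,\delta>0$ and $w=(u_n-u_l)/2$. For large $n$ and $l$ the open set $O=\{\|w\|>\varepsilon\}$ has measure less than $\delta$. Choose $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ on the compact set $\{\|w\|\ge2\varepsilon\}$. Splitting $w=\chi w+(1-\chi)w$ gives
\[
\|\F w\|_{L^1(0,\tau)}\le\mIn_\Sigma(\tau,\delta)+2\varepsilon\tau\gamma_\infty(\Sigma).
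\]
So $(\F u_n)$ is Cauchy in $L^1((0,\tau);Y)$. Its limit represents $\F u$ on $(0,\tau)$ and is bounded by $\gamma_\infty(\Sigma)$ almost everywhere. As $\tau$ was arbitrary, homogeneity and causality yield $L^\infty$-BIBO stability with this constant.

Conversely, let $\Sigma$ be $L^\infty$-BIBO stable. Then $\gamma_\infty(\Sigma)<\infty$. Take $\varphi_n\in C_c^\infty(0,1/n)$ with $\varphi_n\ge0$ and $\int\varphi_n=1$. The formula
\[
F_nu(t)=\int\varphi_n''(s)\,(k*u)(t+s)\dd s
\]
defines bounded operators $F_n\colon L^1((0,\tau);U)\to L^1((0,\tau);Y)$. For $u\in M$ the output $\F u$ is a bounded function and $F_nu(t)=\int\varphi_n(s)\F u(t+s)\dd s$. Hence $F_nu\to\F u$ in $L^1((0,\tau);Y)$. Given $\varepsilon>0$, the closed sets
\[
M_N=\{u\in M:\|F_nu-F_Nu\|_{L^1(0,\tau)}\le\varepsilon\text{ for all }n\ge N\}
\]
therefore cover $M$. By Baire's theorem, some $M_N$ contains a ball of $M$ with centre $u_0$ and radius $\eta>0$. On this ball we have $\|\F u-F_Nu\|_{L^1(0,\tau)}\le\varepsilon$.

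Now let $|O|<\delta\le\eta/2$ and $u\in\D(O;U)$ with $\|u\|_\infty\le1$. Both $u_1=u_0\one_{(0,\tau)\setminus O}$ and $u_1+u$ lie in the ball. Subtracting the two estimates, we find
\[
\|\F u\|_{L^1(0,\tau)}\le2\varepsilon+\|F_Nu\|_{L^1(0,\tau)}\le2\varepsilon+\|F_N\|\delta.
\]
Thus $\limsup_{\delta\to0}\mIn_\Sigma(\tau,\delta)\le2\varepsilon$.
\end{proof}

\begin{remark}\label{rem:both}
Since $\mIn_\Sigma(\tau,\delta)\le\gamma_1(\Sigma)\delta$, a node for which $\gamma_1$ and $\gamma_\infty$ are both finite is $L^\infty$-BIBO stable.
\end{remark}

\section{Sufficient criteria for \texorpdfstring{$L^p$}{Lp}-stability}
We now show that, for suitable $Y$, the output of a $C^\infty$-BIBO stable system is controlled pointwise by a scalar convolution. One of the assumptions on $Y$ will be that, for some $q\in[1,\infty)$ and $\kappa>0$ and all finite families $(y_i)$ in $Y$,
\begin{equation}\label{eq:Orlicz}
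\Big(\sum_i\|y_i\|^q\Big)^{1/q}\le\kappa\max_{\pm}\Big\|\sum_i\pm y_i\Big\|.
\end{equation}
This holds if $Y$ has cotype $q$, and it holds with $q=1$ if $\dim Y<\infty$.

The next lemma is essentially known. Part (a) belongs to the theory of unconditionally converging operators, see \cite{Dobrakov}, and part (b) is the argument of Pisier \cite{Pisier} applied to vector-valued functions. We prove both in the form we need.

\begin{lemma}\label{lem:domination}
Let $S\colon C_0(\R;U)\to Y$ be a bounded operator.
\begin{enumerate}
\item[(a)] If $Y$ does not contain $c_0$, then for each $\varepsilon>0$ there is a finite positive measure $\lambda$ on $\R$ such that $\|Sf\|\le\varepsilon\|f\|_\infty+\int\|f(s)\|\dd\lambda(s)$ for all $f$.
\item[(b)] If $Y$ satisfies \eqref{eq:Orlicz}, then there is a positive measure $\lambda$ on $\R$ of mass at most one such that, for all $f$,
\[
\|Sf\|\le q^{1/q}\kappa\|S\|\int_0^\infty\lambda(\{\|f\|>\sigma\})^{1/q}\dd\sigma.
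\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega$ be the one-point compactification of $\R$. It suffices to find $\lambda$ on $\Omega$, since all $f$ vanish at the added point.

(a) For $f$ and $y^*$ in the unit balls of $C_0(\R;U)$ and $Y^*$, consider the measure $g\mapsto\pair{S(gf)}{y^*}$ on $\Omega$, where $g\in C(\Omega)$. Let $\mathcal N$ be the bounded set of these measures. By Grothendieck's criterion \cite{Grothendieck}, $\mathcal N$ is relatively weakly compact if $\sup_{\nu\in\mathcal N}|\nu(O_n)|\to0$ for every sequence of disjoint open sets $O_n$.

Suppose that this condition fails. By regularity there are $\eta>0$, disjointly supported $g_n\in C(\Omega)$ with $0\le g_n\le1$, and $f_n$ in the unit ball, such that $y_n=S(g_nf_n)$ satisfies $\|y_n\|>\eta$. On the other hand $\|\sum\theta_ny_n\|\le\|S\|\max|\theta_n|$ for all finite scalar sequences. So $\sum y_n$ is weakly unconditionally Cauchy and divergent. By the Bessaga--Pe\l czy\'nski theorem \cite{BP} this forces $Y$ to contain $c_0$, a contradiction.

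Hence $\mathcal N$ is relatively weakly compact. By \cite{BDS} there is a finite positive measure $\lambda_0$ with the following property: for each $\varepsilon>0$ there is $\delta>0$ such that $\lambda_0(E)<\delta$ implies $|\nu|(E)\le\varepsilon$ for all $\nu\in\mathcal N$. Let $\|f\|_\infty=1$ and $O=\{\|f\|>\varepsilon\}$. Choose $g\in C(\Omega)$ with $0\le g\le1$ that vanishes outside $O$ and equals $1$ on $\{\|f\|\ge2\varepsilon\}$. If $\lambda_0(O)<\delta$, then
\[
\|Sf\|\le\|S(gf)\|+\|S((1-g)f)\|\le\varepsilon(1+2\|S\|).
\]
Otherwise $\int\|f\|\dd\lambda_0\ge\varepsilon\delta$, and so $\|Sf\|\le\|S\|(\varepsilon\delta)^{-1}\int\|f\|\dd\lambda_0$. Rescaling $\varepsilon$ proves (a).

(b) We may assume $S\ne0$. Call a finite family $(f_i)$ \emph{small} if $\sum_i\|f_i(s)\|\le1$ for all $s$. Let $c$ be the supremum of $(\sum\|Sf_i\|^q)^{1/q}$ over all small families. By \eqref{eq:Orlicz}, $0<c\le\kappa\|S\|$. Choose small families $(f_{n,i})_i$, and functionals $y^*_{n,i}$ whose norms form a unit vector of $\ell^{q'}$ for each $n$, such that
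\[
\lambda_n(g)=c^{-1}\sum_i\pair{S(gf_{n,i})}{y_{n,i}^*},\qquad g\in C(\Omega),
\]
satisfies $\lambda_n(1)\to1$. We have $\|\lambda_n\|\le1$. A subsequence thus converges weak$^*$ to some $\lambda$ with $\|\lambda\|\le1=\lambda(1)$, that is, to a probability measure.

Let $\|f\|_\infty\le1$ and $g=\|f(\cdot)\|$. The family formed by $f$ and the functions $(1-g)f_{n,i}$ is small, so H\"older's inequality gives $\|Sf\|^q+c^q|\lambda_n(1-g)|^q\le c^q$. In the limit,
\begin{equation}\label{eq:Pisier}
\|Sf\|^q\le c^q\big(1-(1-\lambda(g))^q\big)\le qc^q\lambda(g)\le qc^q\lambda(\{f\ne0\}).
\end{equation}
For $h>0$, an arbitrary $f$ is the finite sum of the continuous functions
\[
f_j(s)=\min\{(\|f(s)\|-jh)_+,h\}\,\frac{f(s)}{\|f(s)\|},\qquad j\ge0,
\]
which are taken to be zero where $f$ is. Applying \eqref{eq:Pisier} to each $f_j/h$ gives $\|Sf\|\le q^{1/q}c\sum_jh\,\lambda(\{\|f\|>jh\})^{1/q}$. Let $h\to0$.
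\end{proof}

\begin{proposition}\label{prop:positive}
A $C^\infty$-BIBO stable system node $\Sigma$ is $L^p$-stable for all $p\in I(Y)$. If $Y$ satisfies \eqref{eq:Orlicz} and $c=q^{1/q}\kappa\gamma_\infty(\Sigma)$, then
\begin{align}
\gamma_p(\Sigma)&\le\frac{cp}{p-q}&&(q<p<\infty),\label{eq:quant}\\
\|\F u\|_q&\le c\int_0^\infty|\{\|u\|>\sigma\}|^{1/q}\dd\sigma&&(u\in\D(U)).\label{eq:Lorentz}
\end{align}
If $U$ has type $2$ and $Y$ has cotype $2$, then $\Sigma$ is also $L^2$-stable.
\end{proposition}
\begin{proof}
For $f\in\D(\R;U)$ put $Sf=\int_0^\infty k(s)f''(s)\dd s$. By Lemma~\ref{lem:kernel},
\[
\F u(t)=S\big(u(t-\cdot)\big)\qquad(u\in\D(U),\ t\ge0).
\]
Every $f\in\D(\R;U)$ is of the form $u(t-\cdot)$ for large $t$. So $S$ extends to $C_0(\R;U)$ with $\|S\|\le\gamma_\infty(\Sigma)$.

If $Y$ does not contain $c_0$, then Lemma~\ref{lem:domination}(a) and Fubini's theorem give
\[
\|\F u\|_{L^1(0,\tau)}\le\varepsilon\tau\|u\|_\infty+\lambda(\R)\|u\|_1.
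\]
Hence $\limsup_{\delta\to0}\mIn_\Sigma(\tau,\delta)\le\varepsilon\tau$ for every $\varepsilon>0$, and $\Sigma$ is $L^\infty$-stable by Theorem~\ref{thm:principle}.

Assume \eqref{eq:Orlicz} and take $\lambda$ from Lemma~\ref{lem:domination}(b). For $q<p<\infty$, inserting the bound $\lambda(\{\|f\|>\sigma\})\le\min\{1,\sigma^{-p}\int\|f\|^p\dd\lambda\}$ gives
\begin{equation}\label{eq:pointwise}
\|Sf\|\le\frac{cp}{p-q}\Big(\int\|f\|^p\dd\lambda\Big)^{1/p}.
\end{equation}
Take $f=u(t-\cdot)$ and integrate the $p$-th power over $t$ to obtain \eqref{eq:quant}. Estimate \eqref{eq:Lorentz} follows from Lemma~\ref{lem:domination}(b) and Minkowski's integral inequality, because
\[
\int_\R\lambda(\{s:\|u(t-s)\|>\sigma\})\dd t\le|\{\|u\|>\sigma\}|.
\]
For $q=1$ it says that $\gamma_1(\Sigma)\le c$. This covers all $p\in I(Y)$.

Finally, let $U$ have type $2$ and $Y$ cotype $2$. We use the cotype of $Y$, then \eqref{eq:pointwise} with $q=2$ and $p=4$, and then Kahane's inequality and the type of $U$. With constants independent of the finite family $(f_i)$, this gives
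\[
\sum_i\|Sf_i\|^2\lesssim\E\Big\|S\sum_i\varepsilon_if_i\Big\|^2\lesssim\Big(\int\E\Big\|\sum_i\varepsilon_if_i\Big\|^4\dd\lambda\Big)^{1/2}\lesssim\sup_s\sum_i\|f_i(s)\|^2.
\]
Take $f_i=h^{1/2}u(ih-\cdot)$ for $0\le i\le\tau/h$. As $h\to0$, the left-hand side tends to $\|\F u\|^2_{L^2(0,\tau)}$, while $h\sum_{i\in\Z}\|u(ih-s)\|^2\to\|u\|_2^2$ uniformly in $s$. So $\gamma_2(\Sigma)<\infty$.
\end{proof}

\section{Sharpness of the exponents}
To see that $I(Y)$ cannot be enlarged, we first work in discrete time. A \emph{filter} from $U$ to $Y$ is a finitely supported sequence $H=(H_j)_{j\ge0}$ of finite-rank operators in $\LL(U,Y)$, not all zero. Let $g_p(H)$ be the norm of $v\mapsto H*v$ from $\ell^p(\Z;U)$ to $\ell^p(\Z;Y)$. For every $p\in[1,\infty]$ it is enough to test this norm on finitely supported $v$.

\begin{lemma}\label{lem:filters}
Let $Z$ be infinite-dimensional, $1\le p<\infty$ and $p\le q(Z)$. Unless $p=q(Z)=2$, the ratio $g_p/g_\infty$ is unbounded on the filters from $\CC$ to $Z$. If $p=q(Z)=2$, it is unbounded on the filters from $\ell^1_n$ to $Z$, where $n$ is allowed to vary.
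\end{lemma}
\begin{proof}
Put $q=q(Z)$. By the Maurey--Pisier theorem \cite{MP}, $Z$ contains arbitrarily long finite sequences $(z_i)$ with
\[
\|a\|_q\le\Big\|\sum_ia_iz_i\Big\|\le2\|a\|_q
\]
for all real vectors $a$. For complex $a$ the upper estimate holds with constant $4$.

\emph{Case 1: $p<q$.} Let $H_j=z_j$ for $1\le j\le n$. Then $g_\infty(H)\le4n^{1/q}$, while a unit impulse gives $g_p(H)\ge n^{1/p}$.

\emph{Case 2: $2<p=q<\infty$.} We add up Rudin--Shapiro kernels of different lengths, in the spirit of \cite{CF,Zafran}. For each $l\ge0$ there is a sequence $\rho_l$, equal to $\pm1$ on $\{2^l,\dots,2^{l+1}-1\}$ and zero elsewhere, with $|\sum_j\rho_l(j)e^{\mathrm{i}j\theta}|\le2^{(l+1)/2}$ for all real $\theta$ \cite{Rudin}. Let $N=2^n$ and
\[
K=\sum_{l=0}^{n-1}2^{-l/q'}\rho_l,\qquad H_j=\sum_{i=1}^NK(j-i)z_i.
\]
Then $\sum_j|K(j)|^{q'}=n$ and $(H*v)(m)=\sum_{i=1}^N(K*v)(m-i)z_i$. The real sequence $v$ with $v(-j)=\operatorname{sgn}(K(j))|K(j)|^{q'-1}$ has $\|v\|_q=n^{1/q}$ and $(K*v)(0)=n$. Since $\|H*v\|_q\ge N^{1/q}\|K*v\|_q$, we get
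\[
g_q(H)\ge N^{1/q}n^{1-1/q}.
\]

Now let $\|v\|_\infty\le1$. The value $(H*v)(m)$ depends on at most $2N$ entries of $v$, so in estimating it we may assume that $\|v\|_2^2\le2N$. Its norm is at most $4\|w\|_q$, where $w=K*v=\sum_{l<n}w_l$ and $w_l=2^{-l/q'}\rho_l*v$. The triangle inequality and Plancherel's theorem give
\[
\|w_l\|_\infty\le2^{l/q},\qquad\|w_l\|_2\le2N^{1/2}2^{l(1/q-1/2)}.
\]
In what follows, implied constants depend only on $q$. With $b=(2^{1/q}-1)^{-1}$ we have $\sum_{l<L}\|w_l\|_\infty\le b2^{L/q}$ for $0\le L\le n$. In particular $\|w\|_\infty\le b2^{n/q}$. As $q>2$, Chebyshev's inequality yields
\[
\#\{|w|>2b2^{L/q}\}\le b^{-2}2^{-2L/q}\Big\|\sum_{l\ge L}w_l\Big\|_2^2\lesssim N2^{-L}.
\]
So each of the $n$ sets $\{2b2^{L/q}<|w|\le2b2^{(L+1)/q}\}$, $0\le L<n$, contributes $\lesssim N$ to $\|w\|_q^q$. The set $\{|w|\le2b\}$ contributes at most $(2b)^{q-2}\|w\|_2^2\lesssim N$. Hence $g_\infty(H)\lesssim(nN)^{1/q}$, and $g_q(H)/g_\infty(H)\gtrsim n^{1-2/q}\to\infty$.

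\emph{Case 3: $p=q=2$.} A related phenomenon for $2$-summing operators appears in \cite{MSS}. Let $e_1,\dots,e_n$ be the unit vectors of $\ell^1_n$ and set
\[
H_je_s=s^{-1/2}z_{s+j}\qquad(1\le s\le n,\ 1\le j\le2n).
\]
By convexity, $g_\infty(H)$ is the maximum of $\|\sum_j\theta_jH_je_{s(j)}\|$ over all unimodular $\theta_j$ and all choices of $s(j)$. The sets $E_i=\{j:j+s(j)=i\}$ partition $\{1,\dots,2n\}$, and the numbers $s(j)$ with $j\in E_i$ are distinct. The coefficient of $z_i$ therefore has modulus at most $\sum_{s\le\#E_i}s^{-1/2}\le2(\#E_i)^{1/2}$. Thus $g_\infty(H)\le8(2n)^{1/2}$.

On the other hand, let $v(s)=s^{-1/2}e_s$ for $1\le s\le n$ and $v(s)=0$ otherwise, and put $L=\sum_{s\le n}1/s$. Then $\|v\|_2^2=L$ and $(H*v)(m)=Lz_m$ for $n<m\le2n$. So $g_2(H)\ge(nL)^{1/2}$, and the ratio tends to infinity.
\end{proof}

The next lemma assembles such filters into a single system node with a very regular semigroup.

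\begin{lemma}\label{lem:realisation}
Let $r\in\{1,\infty\}$ and $p\in[1,\infty]$. Suppose that $g_p/g_r$ is unbounded on the filters from $U$ to $Y$. Then there is a system node $\Sigma$ on $(U,X,Y)$, with $X$ a Hilbert space and $A\le-1$ self-adjoint, such that $\gamma_r(\Sigma)<\infty$ but $\Gamma_\Sigma((0,\tau),p;(0,\tau),p)=\infty$ for every $\tau>0$.
\end{lemma}
\begin{proof}
For $h\in L^1((0,\infty);\LL(U,Y))$ let $\gamma_p(h)$ be the $L^p$-gain of $u\mapsto h*u$ on $\D(U)$. It is a seminorm in $h$, bounded by $\|h\|_1$.

\emph{Step 1: finite-dimensional systems.} For a filter $H$, the map $u\mapsto\sum_jH_ju(\cdot-j)$ has $L^p$-gain $g_p(H)$, and likewise for $r$. The upper bound follows by restricting $u$ to each coset $t+\Z$. The lower bound follows from inputs $\sum_jv(j)\varphi(\cdot-j)$ with $\varphi\in C_c^\infty(0,1)$.

The functions $\psi_M(t)=Me^{-Mt}\one_{[0,\infty)}(t)$ form an approximate identity. So $h=\sum_jH_j\psi_M(\cdot-j)$ satisfies $\gamma_r(h)\le g_r(H)$, and $\gamma_p(h)\ge g_p(H)/2$ for large $M$. By the Weierstrass theorem, the functions $e^{-lt}$, $l=1,2,\dots$, span a dense subspace of $L^1(0,\infty)$. Approximating each $\psi_M(\cdot-j)$, we conclude that $\gamma_p/\gamma_r$ is unbounded on the finite sums $\sum_le^{-lt}Q_l$ with $Q_l$ of finite rank. Each such sum can be written as
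\begin{equation}\label{eq:block}
h(t)=C_he^{tA_h}B_h,
\end{equation}
with $A_h\le-1$ self-adjoint on a finite-dimensional Hilbert space.

For $N\ge1$ the dilated kernel $Nh(N\cdot)$ has the same gains as $h$. It is of the form \eqref{eq:block} with the operators $NA_h$, $N^{1/2}B_h$ and $N^{1/2}C_h$, so dilation multiplies $A_h^{-1}B_h$ and $C_hA_h^{-1}$ by $N^{-1/2}$. If we also replace $u$ and $v$ by $N^{1/p}u(N\cdot)$ and $N^{1/p'}v(N\cdot)$, then $\|u\|_p$, $\|v\|_{p'}$ and $\int\pair{h*u}{v}$ are unchanged.

\emph{Step 2: a direct sum.} We choose inductively kernels $h_m(t)=C_me^{tA_m}B_m$ as in \eqref{eq:block}, with state spaces $X^{(m)}$, and functions $u_m\in\D((0,1/m);U)$ and $v_m\in\D((0,1/m);Y^*)$ with $\|u_m\|_p=\|v_m\|_{p'}=1$, such that
\begin{gather}
\gamma_r(h_m)\Big(1+\sum_{i<m}\|u_i\|_r\|v_i\|_{r'}\Big)\le2^{-m},\label{eq:hump1}\\
\Big|\int\pair{h_m*u_m}{v_m}\Big|\ge m+1+\sum_{i<m}\gamma_p(h_i),\label{eq:hump2}\\
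\|A_m^{-1}B_m\|+\|C_mA_m^{-1}\|\le2^{-m}.\label{eq:hump3}
\end{gather}
To do so, first take a multiple of a kernel with large ratio $\gamma_p/\gamma_r$ to obtain \eqref{eq:hump1} and \eqref{eq:hump2}. Then dilate to obtain \eqref{eq:hump3} and the condition on the supports.

Let $X$ be the Hilbert sum of the $X^{(m)}$ and $A=\bigoplus A_m$. By \eqref{eq:hump3}, the formulas $Bu=(B_mu)_m$ and $C(x_m)_m=\sum C_mx_m$ define $B\in\LL(U,X_{-1})$ and $C\in\LL(X_1,Y)$. We have $\|\hat h_m(0)\|\le\gamma_r(h_m)$. For $r=1$ this follows by integrating outputs, and for $r=\infty$ by using inputs that are constant on long intervals. Moreover,
\[
\hat h_m(s)=\hat h_m(0)+s\,(C_mA_m^{-1})\,A_m(s-A_m)^{-1}\,(A_m^{-1}B_m).
\]
Hence $\TF=\sum\hat h_m$ converges in norm, locally uniformly on the resolvent set of $A$. It satisfies \eqref{eq:transfer} because each block does. This defines $\Sigma$.

For $u\in\D(U)$ the series $\sum h_m*u$ converges in $L^r$ by \eqref{eq:hump1}. Its sum has Laplace transform $\TF\hat u$ and so equals $\F u$. Thus $\gamma_r(\Sigma)\le1$. Finally, in $\sum_i\int\pair{h_i*u_m}{v_m}$ the terms with $i<m$ are bounded by $\gamma_p(h_i)$, and those with $i>m$ by $2^{-i}$. By \eqref{eq:hump2}, $|\int\pair{\F u_m}{v_m}|\ge m$, which proves the claim.
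\end{proof}

\section{Exact duality between BIBO and LILO stability}
We can now prove the main results. The first one concerns an individual system. It replaces the implications in \cite[Thms.~6.3 and 6.4]{SW} by equivalences that hold on all Banach spaces.

\begin{theorem}\label{thm:duality}
Let $\Sigma$ be a system node and $\Sigma^d$ a transpose, for example the dual node.
\begin{enumerate}
\item $\Sigma^d$ is $C^\infty$-BIBO stable if and only if $\Sigma$ is LILO stable.
\item $\Sigma^d$ is $L^\infty$-BIBO stable if and only if $\Sigma$ is UI-LILO stable.
\end{enumerate}
Both statements remain true with $\Sigma$ and $\Sigma^d$ exchanged. In each case the optimal BIBO constant of one node is the optimal LILO constant of the other.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:gains} gives
\[
\gamma_\infty(\Sigma^d)=\gamma_1(\Sigma),\quad\gamma_\infty(\Sigma)=\gamma_1(\Sigma^d),\quad\mIn_{\Sigma^d}=\mOut_\Sigma,\quad\mIn_\Sigma=\mOut_{\Sigma^d}.
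\]
Combine these identities with \eqref{eq:UI} and Theorem~\ref{thm:principle}.
\end{proof}

The second result determines what LILO stability alone implies for the dual.

\begin{theorem}\label{thm:LILO}
Let $U,Y$ be non-zero Banach spaces and $1\le p\le\infty$. Consider the following statements about system nodes $\Sigma$ with input space $U$ and output space $Y$.
\begin{enumerate}
\item $p\in I(U^*)$.
\item If $\Sigma$ is LILO stable and $\Sigma^d$ is a transpose, then $\Sigma^d$ is $L^p$-stable and $\Sigma$ is $L^{p'}$-stable.
\item If $\Sigma$ is LILO stable and has an exponentially stable semigroup on a Hilbert space, then its dual node is $L^p$-stable.
\end{enumerate}
Then $(1)\Rightarrow(2)\Rightarrow(3)$. All three are equivalent unless $p=q(U^*)=2$, and for $Y=c_0$ they are equivalent without exception. For $p=\infty$, statement $(1)$ says that $U$ has no complemented subspace isomorphic to $\ell^1$.
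\end{theorem}
\begin{proof}
The last sentence is the theorem of Bessaga and Pe\l czy\'nski \cite{BP} that $U^*$ contains $c_0$ if and only if $U$ has a complemented copy of $\ell^1$.

Assume (1). By Theorem~\ref{thm:duality}, $\Sigma^d$ is $C^\infty$-BIBO stable, and so it is $L^p$-stable by Proposition~\ref{prop:positive}. Hence $\gamma_{p'}(\Sigma)=\gamma_p(\Sigma^d)<\infty$. This gives $L^{p'}$-stability of $\Sigma$, directly if $p>1$ and by Remark~\ref{rem:both} if $p=1$. So (2) holds, and (3) is a special case of (2).

Now let $p\notin I(U^*)$, so that $U$ is infinite-dimensional. If $p=\infty$, there is a surjection $P\in\LL(U,\ell^1)$. Choose an embedding $\iota\colon\CC\to Y$ and apply Remark~\ref{rem:embed} to the node $\Sigma_1$ of Example~\ref{ex:dyadic}, whose input-output map we call $\F_1$. The resulting node is LILO stable and has a nilpotent semigroup on a Hilbert space. Its dual has the input-output map $P^*\F_1^d\iota^*$, where $P^*$ is an isomorphic embedding and $\iota^*$ is surjective. By Remark~\ref{rem:embed} again, the dual is not even $C$-BIBO stable. So (3) fails.

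If $p<\infty$, then $p\le q(U^*)$. Lemma~\ref{lem:filters} provides filters $H$ from $W^*$ to $U^*$ for which $g_p(H)/g_\infty(H)$ is arbitrarily large. Here $W=\CC$, except that $W=\ell^\infty_n$ if $p=q(U^*)=2$. As $W$ is finite-dimensional, $H_j=\tilde H_j^*$ for a filter $\tilde H$ from $U$ to $W$. Testing against finitely supported sequences shows that $g_{p'}(\tilde H)=g_p(H)$ and $g_1(\tilde H)=g_\infty(H)$. The space $W$ embeds isometrically into $Y$, provided that $Y=c_0$ in the exceptional case. Lemma~\ref{lem:realisation}, with $r=1$ and the exponent $p'$, now yields a node as in (3) with $\gamma_p(\Sigma^d)=\gamma_{p'}(\Sigma)=\infty$.
\end{proof}

The third result goes in the opposite direction.

\begin{theorem}\label{thm:BIBO}
In the setting of Theorem~\ref{thm:LILO}, consider the following statements.
\begin{enumerate}
\item $p\in I(Y)$.
\item If $\Sigma$ is $C^\infty$-BIBO stable, then $\Sigma$ is $L^p$-stable and every transpose is $L^{p'}$-stable.
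\item If $\Sigma$ is $C^\infty$-BIBO stable and has an exponentially stable semigroup on a Hilbert space, then $\Sigma$ is $L^p$-stable.
\end{enumerate}
Then $(1)\Rightarrow(2)\Rightarrow(3)$. All three are equivalent unless $p=q(Y)=2$, and for $U=\ell^1$ they are equivalent without exception.
\end{theorem}
\begin{proof}
As before, $(1)\Rightarrow(2)$ follows from Propositions~\ref{prop:positive} and~\ref{prop:gains} and Remark~\ref{rem:both}, and $(2)\Rightarrow(3)$ is trivial. Let $p\notin I(Y)$. If $p=\infty$, then $Y$ contains $c_0$. Remark~\ref{rem:embed}, applied to $\Sigma_0$ from Example~\ref{ex:dyadic}, gives a node as in (3) that is not $C$-BIBO stable.

If $p<\infty$, take the filters of Lemma~\ref{lem:filters} with $Z=Y$. Compose them with a norm-one projection of $U$ onto a one-dimensional subspace or, in the exceptional case, of $\ell^1$ onto $\ell^1_n$. This does not change their gains, and Lemma~\ref{lem:realisation} with $r=\infty$ shows that (3) fails.
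\end{proof}

\begin{corollary}
Let $U\ne\{0\}$. The notions of $C^\infty$-, $C$- and $L^\infty$-BIBO stability coincide for all system nodes with input space $U$ and output space $Y$ if and only if $Y$ does not contain $c_0$.
\end{corollary}

\begin{example}
An infinite-dimensional space $L^r(\mu)$ with $1\le r<\infty$ has cotype index $\max\{2,r\}$, and the duals of $C[0,1]$ and $L^\infty(0,1)$ are $L^1$-spaces. So the exponents $p$ for which every LILO stable node with input space $U$ has an $L^p$-stable dual, whenever the dual exists, are as follows.
\[
\begin{array}{c|c}
U&I(U^*)\\\hline
\CC^n&[1,\infty]\\
C[0,1],\ \text{or }L^r(0,1)\text{ with }2\le r\le\infty&(2,\infty]\\
L^r(0,1)\text{ with }1<r<2&(r',\infty]\\
\big(\bigoplus_n\ell^1_n\big)_{\ell^2}&\{\infty\}\\
\ell^1,\ L^1(0,1)&\emptyset
\end{array}
\]
\end{example}

\section{Outlook}
The relations between the four main stability notions are collected in Figure~\ref{fig:relations}. The two variants of BIBO stability have different duals, and uniform integrability accounts exactly for the difference. On the LILO side all outputs of bounded inputs are functions from the outset, so $L^\infty$-BIBO stability can be verified there without handling distributions.

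\begin{figure}[h]
\[
\begin{array}{ccc}
\Sigma\text{ UI-LILO stable}&\Longleftrightarrow&\Sigma^d\ L^\infty\text{-BIBO stable}\\[3pt]
\Downarrow&&\Downarrow\\[3pt]
\Sigma\text{ LILO stable}&\Longleftrightarrow&\Sigma^d\ C^\infty\text{-BIBO stable}\\[3pt]
&&\Downarrow\\[3pt]
&&\Sigma^d\ L^p\text{-stable for all }p\in I(U^*)
\end{array}
\]
\caption{Implications valid on all Banach spaces. The upper vertical arrows can be reversed for all systems precisely if $U$ has no complemented copy of $\ell^1$.}
\label{fig:relations}
\end{figure}

The loss of the endpoint exponent is small but unavoidable. If $Y$ has cotype $q$, then \eqref{eq:Lorentz} bounds the $L^q$-norm of the output by the Lorentz $L^{q,1}$-norm of the input. By Lemma~\ref{lem:realisation}, the $L^q$-to-$L^q$ estimate can nevertheless fail on every time interval, even if $A$ is self-adjoint and negative definite.

One case of the classification is left open, namely $p=2=q(Y)$ for a \emph{fixed pair} of spaces with $\dim Y=\infty$, together with its counterpart in Theorem~\ref{thm:LILO}. There the answer does depend on both spaces. For $Y=\ell^2$, say, $C^\infty$-BIBO stability implies $L^2$-stability if $U$ has type $2$, by Proposition~\ref{prop:positive}, but not if $U=\ell^1$. We do not know a description of all pairs for which this implication holds.

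\end{document}
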